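\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Synchronous firing in a mean field game of heterogeneous spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a mean field game with long-run average cost for heterogeneous leaky neurons. They fire at the voltage-dependent rate $(x^+)^q$, interact through a Lipschitz synaptic kernel, and pay for their effort and for their distance to the mean potential. We ask when the game has time-periodic equilibria of bounded energy in which, as $q\to\infty$, all neurons fire at the same instants. We find three necessary conditions, and prove that their strict forms suffice if the threshold is reached transversally. One condition selects the period, and another is a majorization inequality for the order of firing within a volley. Suppose that the neurons differ only in their input currents and that the averaged uncontrolled network has a nondegenerate synchronous orbit, stable or not. Then such equilibria exist for every bounded spread of currents once the incentive to synchronize is large enough. For a small spread we compute the critical incentive for this orbit to leading order. The equilibria yield $O(n^{-1/2})$-Nash equilibria for $n$ neurons.
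\end{abstract}

\section{Introduction}

Whether a population of neurons can fire in unison is a classical question. Identical leaky integrate-and-fire neurons with instantaneous excitatory pulses do so (\cite{MS90}), but this synchrony is fragile. A finite synaptic rise time can make it unstable (\cite{VAE94}), and unequal input currents rule out simultaneous firing in the model of \cite{C98}. In the stochastic networks of \cite{GL13}, \cite{DG15} and \cite{FL16}, a neuron fires at a rate that depends on its potential, typically a power. For the mean field limit of such networks, \cite{CTV21} construct periodic solutions of small amplitude by Hopf bifurcation.

Synchronization has also been studied as the outcome of a game. For phase oscillators, see \cite{YM12}, \cite{CCS23,CCS25} and \cite{M26}. There, rotation invariance allows the synchronized state to be treated as a stationary solution. Oscillating solutions of other mean field games (MFGs) are obtained by bifurcation or variational methods in \cite{CN18}, \cite{C19} and \cite{N24}. For spiking neurons, \cite{BYW24} propose a game in which each neuron steers its potential toward the population average, with synchronization as the stated aim. Their spikes are driven by independent Poisson measures. This keeps the problem linear-quadratic, but no control can move a spike, so the question of synchronous firing is left open.

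In this paper the firing rate is $(x^+)^q$, so that the neurons do control their spike times. The best response problem is then nonconvex, the synapses make the interaction nonsymmetric, and the period is an unknown. To each candidate period we attach a convex deterministic problem, and from its solution we compute a \emph{rank} $r_p$ for each type $p$ of neuron. It is the mean fraction of the population that has to fire before a neuron of that type within a volley. Theorem \ref{thm:main} shows that equilibria of bounded energy can become perfectly synchronous as $q\to\infty$ only if
\begin{itemize}
\item synchronous firing is an equilibrium of the noiseless game ($q=\infty$);
\item the mean rank is $1/2$;
\item the mean ranks of any two complementary groups differ by at most $1/2$.
\end{itemize}
Conversely, strict forms of these conditions and a transversality condition give such equilibria for all large finite $q$.

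Theorem \ref{thm:threshold} evaluates the criterion when the neurons differ only in their currents and the averaged uncontrolled network has a nondegenerate synchronous orbit. A finite incentive $\beta$ then synchronizes any bounded spread of currents, even if that orbit is unstable. For a spread of size $\varepsilon\to0$, the transition near that orbit occurs at $\beta\sim b_c\varepsilon$ with an explicit constant $b_c$. It cannot be read off from the noiseless game. For two groups of equal size, synchrony is a strict equilibrium of the noiseless game as soon as $\beta/\varepsilon$ exceeds $b_c/2$, yet it does not survive small firing noise until $\beta/\varepsilon$ reaches $b_c$. We know of no earlier construction of oscillating equilibria in an MFG of spiking neurons.

The proof uses an exact symmetry of the rate $(x^+)^q$, which gives an energy identity that remains valid across a volley as $q\to\infty$. We combine it with a fixed point argument in which an artificial pacemaker holds the phase, and then show that the pacemaker has weight zero. The use of laws of controlled processes follows \cite{L15} and \cite{BC20}, and the cutting and closing of paths is in the spirit of \cite{M91}. The rank inequality has the form of the feasibility condition for auctions in \cite{B91}. The idea that small noise selects equilibria through uniformly distributed ranks comes from global games; see \cite{CV93} and, for heterogeneous players, \cite{SS12}.

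Unlike \cite{BYW24}, we use a long-run average cost, a leak, a full reset and a synaptic kernel. Their gap junction and their cross term in the cost are covered only when small, depending on $q$ (Remark \ref{rem:gap}). We do not claim that the equilibria are unique.

Section \ref{sec:model} sets up the finite game. Section \ref{sec:MFE} proves the criterion, and Section \ref{sec:threshold} derives the phase transition. Section \ref{sec:nash} returns to $n$ neurons. A compactness lemma is proved in Appendix \ref{sec:app}.

\section{The Model}\label{sec:model}

A \emph{path} is a c\`adl\`ag function $U$ with $dU_t=v_tdt-U_{t-}N(dt)$, where $v\in L^2_{\rm loc}$ and $N$ counts a locally finite set of spike times $\sigma$, at which $U_{\sigma-}>0$. Neuron $i$ has a type $p_i=(\ell_i,a_i,c_i)$, consisting of an input current, a leak rate and a control gain. Its potential is a path satisfying
\begin{equation}\label{ndyn}
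dU^i_t=(\ell_i-a_iU^i_t+S^i_t+c_i\theta^i_t)dt-U^i_{t-}N^i(dt),\qquad S^i_t=\frac1n\sum_{j\ne i}\int_0^t\kappa(t-s)N^j(ds).
\end{equation}
We use the weak formulation, so private randomization is allowed. The controls $\theta^i$ are progressively measurable for a filtration in which the types are known at time $0$ and $N^i$ has intensity $f_q(U^i_{t-})$, where $f_q(x):=(x^+)^q$ and $q\ge1$. Large $q$ means a sharp firing threshold at $1$. Given $\beta>0$, neuron $i$ minimizes
\[
J_i(\boldsymbol\theta):=\limsup_{T\to\infty}\frac1T\E\int_0^T\left(|\theta^i_t|^2+\beta|U^i_t-\bar U_t|^2\right)dt,\qquad \bar U:=\frac1n\sum_{j=1}^nU^j.
\]
A strategy profile is an \emph{$\epsilon$-Nash equilibrium} if no neuron can lower its cost by more than $\epsilon$ while the others keep their strategies. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The types are i.i.d.\ with a law $\mu$ whose support $\Oc\subset\R\times(0,\infty)^2$ is compact. The kernel $\kappa:\R\to\R$ is Lipschitz and vanishes on $(-\infty,0]$, and $|\kappa|+|\kappa'|$ decays exponentially.
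\end{assumption}

\section{Mean Field Equilibrium}\label{sec:MFE}

Paths now run over $\R$. A \emph{threshold path} is one with $U\le1$ and $U_{\sigma-}=1$ at every spike. For $\tau>0$ and $q\in[1,\infty]$, let $\A_q(\tau)$ be the convex set of laws $Q$ of $(p,U)$ such that:
\begin{itemize}
\item $p\sim\mu$, the law $Q$ is invariant under the shift of $U$ by $\tau$, and the \emph{energy} $\E\int_0^\tau(U^2+v^2)dt$ is finite;
\item if $q<\infty$, then $N$ has intensity $f_q(U_{t-})$ in the filtration generated by $p$ and $U$; if $q=\infty$, then $U$ is a threshold path.
\end{itemize}
Convergence of laws means weak convergence of $(p,U,\int_0^\cdot v,N)$. The last three components carry the $L^2_{\rm loc}$, locally uniform and vague topologies.

An \emph{environment} is a $\tau$-periodic pair $e=(m,S)$ in $L^2_{\rm loc}$. Set
\[
L_p(t,x,v):=\frac{(v+ax-\ell-S(t))^2}{c^2}+\beta(x-m(t))^2,\qquad J(Q;e):=\E\int_0^\tau L_p(t,U_t,v_t)dt.
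\]
Along a path we write
\[
u:=(v+aU-\ell-S)/c^2,\qquad K:=2uv-c^2u^2,
\]
so that the control is $\theta=cu$. A \emph{best response} to $e$ is a minimizer of $J(\cdot;e)$ on $\A_q(\tau)$. For finite $q$ it is also optimal among nonperiodic controls, by Lemma \ref{lem:erg}.

\begin{definition}[Mean Field Equilibrium]
A law $Q\in\A_q(\tau)$ is an equilibrium if it is a best response to $(M,\Sigma)$, where $M(t):=\E[U_t]$ and $\Sigma(t):=\E\int\kappa(t-s)N(ds)$.
\end{definition}

\begin{definition}[Synchronous Period]\label{def:sync}
We call $\tau>0$ a synchronous period if there are finite $q_j\to\infty$, periods $\tau_j\to\tau$ and equilibria $Q_j\in\A_{q_j}(\tau_j)$ of bounded energy under which $N$ converges in probability to $\sum_{k\in\mathbb Z}\delta_{k\tau}$.
\end{definition}

We next describe the candidate limit. Let $S_\tau(t):=\sum_k\kappa(t-k\tau)$ and
\[
\mathcal X_\tau:=\{x\in H^1(0,\tau):x(0)=0,\ x(\tau)=1,\ x\le1\}.
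\]
Consider $\int\!\int_0^\tau L_p(t,x_p,x_p')dt\,\mu(dp)$ with $S=S_\tau$ and $m=\int x_p\mu(dp)$. This functional is strictly convex and coercive on $L^2(\mu;\mathcal X_\tau)$. Its minimizer $(x_p)$ is the \emph{profile} of period $\tau$, and $m_\tau$ denotes its mean. By the variational inequality, the profile is the only family in which $x_p$ minimizes $\int_0^\tau L_p$ on $\mathcal X_\tau$ when $m$ is frozen at the mean of the family. This individual problem defines $x_p$ for every $p\in\Oc$, with a uniform $H^1$ bound.

Extend $x_p$ to a $\tau$-periodic threshold path, and let $u_p,K_p$ be its functions $u,K$ in the environment $(m_\tau,S_\tau)$. Define the ranks and their mean by
\begin{equation}\label{rank}
r_p(\tau):=\int_0^\tau\Big(x_pm_\tau'+\frac1\beta u_pS_\tau'\Big)dt,\qquad R(\tau):=\int r_p(\tau)\mu(dp).
\end{equation}
For a function $g$ on $\Oc$, put
\[
\Gamma(g):=\sup_\chi\left\{\frac{\int\chi g\,d\mu}{\int\chi\,d\mu}-\frac{\int(1-\chi)g\,d\mu}{\int(1-\chi)\,d\mu}\right\},
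\]
where $\chi:\Oc\to[0,1]$ is Borel and $0<\int\chi\,d\mu<1$. Note that $\Gamma(-g)=\Gamma(g)$.

Finally, for $\delta\ge0$, we say that $(\mathrm O_\delta)$ holds at $\tau$ if, in the environment $(m_\tau,S_\tau)$,
\[
\E\int_0^\tau\big(L_p(t,U,v)-L_p(t,x_p,x_p')\big)dt\ge\delta\,\E\int_0^\tau\big(|U-x_p|^2+|v-x_p'|^2\big)dt
\]
for every $p\in\Oc$ and every random threshold path of finite energy whose law is invariant under the shift by $\tau$. Costs are continuous in $p$ and $\Oc$ is the support of $\mu$. Hence $(\mathrm O_0)$ says exactly that the law of $(p,x_p)$ is an equilibrium for $q=\infty$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[\rm(i)] If $\tau$ is a synchronous period, then $(\mathrm O_0)$ holds at $\tau$, $R(\tau)=\frac12$ and $\Gamma(r(\tau))\le\frac12$. The equilibria in Definition \ref{def:sync} converge to the law of $(p,x_p)$.
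\item[\rm(ii)] Let $\delta>0$ and $0<\tau_-<\tau_+$, with $(R(\tau_-)-\frac12)(R(\tau_+)-\frac12)<0$. Suppose that at every $\tau\in[\tau_-,\tau_+]$ we have $(\mathrm O_\delta)$, $\Gamma(r(\tau))\le\frac12-\delta$, and
\begin{equation}\label{trans}
x_p(t)\le1-\delta(\tau-t),\qquad 0\le t<\tau,\ p\in\Oc.
\end{equation}
Then for every large finite $q$ there are $\tau_q\in[\tau_-,\tau_+]$ and an equilibrium $Q_q\in\A_q(\tau_q)$ with nonconstant mean potential. The energies are bounded, and for every $\gamma>0$,
\[
\lim_{q\to\infty}Q_q\big(\text{there is exactly one spike in }(-\tau_q/2,\tau_q/2],\text{ and it lies in }[-\gamma,\gamma]\big)=1.
\]
In particular, every limit point of $(\tau_q)$ is a synchronous period.
\end{itemize}
\end{theorem}

\subsection{The best response solution}

Let $q<\infty$, and let $\varphi$ be a smooth increasing diffeomorphism of $\R$, possibly depending on $p$. Define
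\begin{equation}\label{sym}
\tilde U_{\varphi(t)}:=\varphi'(t)^{-1/q}U_t.
\end{equation}
The spikes of $\tilde U$ have intensity $f_q(U)/\varphi'=f_q(\tilde U)$, so $\tilde U$ is again a controlled neuron. In particular, a linear $\varphi$ maps $Q\in\A_q(\tau)$ to a law $Q^{\tau'}\in\A_q(\tau')$. This map is affine and bijective, and it is continuous in $(\tau',Q)$.

The next lemma is proved in the appendix.

\begin{lemma}\label{lem:comp}
Let $\tau_j\to\tau>0$. Let the $q_j$ be finite, and either all equal to $q$ or tending to $q=\infty$. Let $Q_j\in\A_{q_j}(\tau_j)$ have bounded energies, and let $e_j$ be $\tau_j$-periodic environments converging to $e$ in $L^2_{\rm loc}$. Below, $I$ is any bounded interval.
\begin{itemize}
\item[\rm(i)] The variables $\sup_I|U|$, $\int_IU_{t-}N(dt)$ and $N(I)$ have bounded second moments.
\item[\rm(ii)] Along a subsequence, $Q_j\to Q\in\A_q(\tau)$. Along it, the mean measures of $N$ converge vaguely, $M_j\to M$ in $L^2_{\rm loc}$, $\Sigma_j\to\Sigma$ in $H^1_{\rm loc}$, and $J(Q;e)\le\liminf J(Q_j;e_j)$. The energy is also lower semicontinuous.
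\item[\rm(iii)] If each $Q_j$ is a best response to $e_j$, then $Q$ is a best response to $e$. Moreover, on a suitable probability space, $p_j\to p$ a.s.\ and $(U_j,v_j)\to(U,v)$ in $L^2(\Omega\times I)$.
\end{itemize}
\end{lemma}

We have $L_p\ge(x^2+v^2)/C-C(1+m^2+S^2)$, and $U\equiv0$ is admissible. Thus best responses exist for finite $q$, and their energies are bounded in terms of $\|e\|_{L^2}$, uniformly in $q$. For finite $q$ the function $M$ is absolutely continuous, with $M'=\E[v-Uf_q(U)]$.

\begin{lemma}\label{lem:energy}
Let $q<\infty$ and let $Q$ be a best response to $(m,S)$, with $m$ absolutely continuous and $S\in H^1_{\rm loc}$. For Borel $\chi:\Oc\to[0,1]$ and smooth $\tau$-periodic $\xi$,
\[
\left|\E\,\chi(p)\int_0^\tau\Big\{\xi'\big(K-\beta(U-m)^2\big)+2\xi\big(uS'+\beta(U-m)m'\big)\Big\}dt\right|\le\frac Cq\|\xi'\|_{C^1}.
\]
The constant depends only on $\beta$, $\Oc$, and bounds for $\tau$ and $\|(m,S)\|_{L^2(0,\tau)}$.
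\end{lemma}

\begin{proof}
Apply \eqref{sym} with $\varphi(t)=t+h\chi(p)\xi(t)$ for small $h$, and put $\gamma=(\varphi')^{-1/q}$. The new law lies in $\A_q(\tau)$ and has cost
\[
\E\int_0^\tau L_p\big(\varphi,\gamma U,(\gamma v+\gamma'U)/\varphi'\big)\varphi'dt.
\]
This is minimal at $h=0$. It is differentiable there, because $L_p$ is quadratic, $\sup|U|$ is square integrable, and the difference quotients of $m\circ\varphi$ and $S\circ\varphi$ converge in $L^1$ and $L^2$ respectively, boundedly in $p$. Hence
\[
\E\,\chi\int_0^\tau\big\{\xi\partial_tL+\xi'(L-v\partial_vL)\big\}dt=\frac1q\E\,\chi\int_0^\tau\big\{\xi'U\partial_xL+(\xi'v+\xi''U)\partial_vL\big\}dt.
\]
It remains to note that $\partial_tL=-2uS'-2\beta(U-m)m'$ and $v\partial_vL-L=K-\beta(U-m)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:comp}, every limit point $Q$ of $(Q_j)$ is a best response in $\A_\infty(\tau)$ to its own environment $(M,S_\tau)$. Its paths fire exactly on $\tau\mathbb Z$. The periodic extension of any element of $\mathcal X_\tau$ is admissible, so on $(0,\tau)$ the path is a.s.\ the minimizer of $\int L_p$ on $\mathcal X_\tau$. Therefore $Q$ is the law of $(p,x_p)$, and $(\mathrm O_0)$ holds.

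Fix $\chi$, and put $\alpha=\int\chi\,d\mu$, $M_j^\chi=\E[\chi U_j]$ and $x^\chi=\int\chi x_p\,d\mu$. The functions $M_jM_j'$ and $M^\chi_j(M^\chi_j)'$ integrate to zero over a period. Lemma \ref{lem:energy} with $\xi\equiv1$ therefore gives
\begin{equation}\label{area}
\int\Big\{M_j^\chi\,\E[(1-\chi)v_j]+\frac1\beta\E[\chi u_j]\Sigma_j'\Big\}dt=\int M_j^\chi\,d\nu_j,
\end{equation}
where $\nu_j(dt):=\E[(1-\chi)U_j(t-)N_j(dt)]\ge0$ and the integrals run over $(-\tau_j/2,\tau_j/2]$. Since $\int_0^\tau x^\chi(x^\chi)'dt=\alpha^2/2$, the left side tends to $\int\chi r\,d\mu-\alpha^2/2$. For $\chi\equiv1$ the right side vanishes, so $R(\tau)=\frac12$.

For general $\chi$, Lemma \ref{lem:comp}(i) bounds $M_j^\chi$ and the mass of $\nu_j$, and shows that the mass outside $(-\gamma,\gamma)$ tends to zero for each $\gamma>0$. Negative parts of paths satisfy $U_t^-\le U_s^-+\int_s^t|v|$ for $s<t$. Average this over $s\in(-2\gamma,-\gamma)$, where $x_p>0$ if $\gamma$ is small. We obtain $M_j^\chi\ge-C\sqrt\gamma-o(1)$ on $(-\gamma,\gamma)$. So the right side of \eqref{area} has a nonnegative lower limit, and
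\[
\int\chi r\,d\mu\ge\frac{\alpha^2}2.
\]
Since $R=\frac12$, the mean of $r$ is at least $\alpha/2$ under the weight $\chi$ and at most $(1+\alpha)/2$ under $1-\chi$. As $\chi$ is arbitrary, $\Gamma(r)\le\frac12$.
\end{proof}

\subsection{The fixed point problem}

We now work under the hypotheses of Theorem \ref{thm:main}(ii). Constants are uniform in $p\in\Oc$ and $\tau\in[\tau_-,\tau_+]$. By strict convexity, the profile, rescaled to $[0,1]$, depends continuously on $\tau$ in $L^2(\mu;H^1)$. By \eqref{trans} the constraint $x\le1$ is inactive, so
\begin{equation}\label{EL}
u_p'=au_p+\beta(x_p-m_\tau)\quad\text{on }(0,\tau).
\end{equation}
Thus $x_p'$ is bounded and $\frac12$-H\"older on $(0,\tau)$, and $x_p'(\tau-)\ge\delta$. Also $K_p'=2\beta x_p'(x_p-m_\tau)+2u_pS_\tau'$, and integration gives
\begin{equation}\label{rankK}
r_p=\frac12+\frac{K_p(\tau-)-K_p(0+)}{2\beta}.
\end{equation}

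Fix $t_*\in(0,\tau_-/4)$ such that $x_p\ge\frac12$ and $x_p'\ge\delta/2$ on $[\tau-2t_*,\tau)$. Put $t_k=k\tau-t_*$, and call $I_k=(t_k,t_{k+1}]$ the $k$-th \emph{window}. Then
\begin{equation}\label{ends}
\tfrac12\le x_p\le1-\delta t_*/2\quad\text{within distance }t_*/2\text{ of each }t_k.
\end{equation}
For a threshold path, write $y=U-x_p$ and $\dot y=v-x_p'$.

\begin{lemma}\label{lem:one}
Let $\Upsilon=\|y\|(\|y\|+\|\dot y\|)$, with norms in $L^2(I_0)$. There are $\Upsilon_0,C>0$, depending only on $\tau_\pm$ and the constants in \eqref{ends}, with the following property. If $\Upsilon\le\Upsilon_0$, then $U$ has exactly one spike $\sigma$ in $I_0$, $|\sigma|\le4\|y\|^2$, and
\[
|y-\one_{[0,\sigma)}+\one_{[\sigma,0)}|\le C\sqrt\Upsilon\quad\text{on }[t_0,t_1].
\]
\end{lemma}

\begin{proof}
The jumps of $y$ are integers. Hence $\mathrm{dist}(y,\mathbb Z)$ is absolutely continuous, is at most $|y|$, and has derivative at most $|\dot y|$ in modulus. It is therefore at most $C\sqrt\Upsilon$. The integer $\hat y$ nearest to $y$ drops by one at each spike, rises by one at time $0$, and is otherwise constant.

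At a spike $y=-x_p$, so \eqref{ends} excludes spikes within $t_*/2$ of the ends of $I_0$. On these two pieces $\hat y$ is constant, and it is zero because $\|y\|$ is small. So there is exactly one spike, and $\hat y=\one_{[0,\sigma)}-\one_{[\sigma,0)}$. Finally, $|y|\ge\frac12$ between $0$ and $\sigma$.
\end{proof}

Take a small $\eta>0$ and a width $0<w\le\eta^2$, both to be fixed later. The \emph{pacemaker} $m_\tau^w$ is the continuous periodic function that is affine on the intervals $k\tau+[-w,w]$ and equal to $m_\tau$ elsewhere. Let $H$ be $0$ on $(-\infty,-w]$, $1$ on $[w,\infty)$, and affine in between. Choose $\psi\in C_c((-t_*,t_*))$ equal to $H-\frac12$ on $[-t_*/2,t_*/2]$. For $Q\in\A_q(\tau)$ define
\begin{align}
&\Delta:=\|M-m_\tau^w\|_{L^2(0,\tau)}+\|\Sigma-S_\tau\|_{H^1(0,\tau)},\qquad\lambda:=\min\{1,\eta/\Delta\},\nonumber\\
&(m,S):=\lambda(M,\Sigma)+(1-\lambda)(m_\tau^w,S_\tau),\qquad\Pi:=\E\int\psi\,dN.\label{env}
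\end{align}
By construction,
\begin{equation}\label{close}
\|m-m_\tau\|_{L^2(0,\tau)}+\|S-S_\tau\|_{H^1(0,\tau)}\le C\eta.
\end{equation}
Call $(\tau,Q)$ a \emph{paced equilibrium} if $Q$ is a best response to \eqref{env} and
\begin{equation}\label{phase}
\Pi=0,\qquad\text{or}\qquad\tau\in\{\tau_-,\tau_+\}\ \text{ and }\ \Pi\,(R(\tau)-\tfrac12)<0.
\end{equation}
If $\Delta\le\eta$, the pacemaker has weight zero and $Q$ is an equilibrium.

\begin{lemma}\label{lem:fix}
A paced equilibrium exists for every finite $q$. The energies of paced equilibria are bounded uniformly in $q$.
\end{lemma}

\begin{proof}
By \eqref{close}, all best responses to \eqref{env}, rescaled to period one, have energy at most some $C_1$ independent of $q$. Let $\mathcal K$ be the set of laws in $\A_q(1)$ with energy at most $C_1$. It is convex, and compact by Lemma \ref{lem:comp}.

To $(\tau,Q)\in[\tau_-,\tau_+]\times\mathcal K$ assign a set of pairs $(\tau',Q')$ as follows, with \eqref{env} computed from $Q^\tau$. The law $(Q')^\tau$ is any best response. If $\Pi=0$, then $\tau'$ is arbitrary. Otherwise $\tau'$ is the endpoint with $\Pi\,(R(\tau')-\frac12)<0$. These sets are nonempty and convex, and the graph is closed by Lemma \ref{lem:comp}. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (\cite{G52}).
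\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $(\tau,Q)$ be any limit of paced equilibria as $q\to\infty$. By Lemma \ref{lem:comp}, the quantities $\Delta,\lambda,\Pi$ converge, and $(\tau,Q)$ is a paced equilibrium for $q=\infty$. We show that, for suitable $\eta$ and $w$, every such limit has $\Delta<\eta$ and fires exactly on $\tau\mathbb Z$. By compactness, all paced equilibria then have $\Delta<\eta$ for large $q$, and the theorem follows. In particular $M$ is nonconstant for large $q$, since its limits have jumps of size one.

In Steps 1--4, $o(1)$ is a quantity that tends to zero with $\eta$, uniformly in $w$, in the limit considered, and over almost all $(p,U)$.

\medskip\noindent\emph{Step 1: almost every path fires once in every window.}
We use the following surgery principle. Suppose that a Borel rule, depending on $p$ and on $U|_{[t_i,t_j]}$, modifies $U$ inside $(t_i,t_j)$ and yields a threshold path. Then a.s.\ it does not lower the cost. Otherwise we could apply it, whenever it is profitable, on all translates of this interval by multiples of $(j-i)\tau$. Averaging over $j-i$ shifts would give a cheaper law in $\A_\infty(\tau)$.

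Let $D_k=\int_{I_k}(y^2+\dot y^2)dt$ and $e_k=|y(t_k)|$. Let $A_k$ and $A_k^0$ be the cost of $U$ minus the cost of $x_p$ on $I_k$, in the environments $(m,S)$ and $(m_\tau,S_\tau)$ respectively. By \eqref{close},
\begin{equation}\label{AA}
|A_k-A_k^0|\le C\eta\sqrt{D_k}\le\tfrac\delta2D_k+C\eta^2.
\end{equation}
Suppose that $i<j$ and $e_i,e_j\le\delta t_*/2$. By \eqref{ends}, we can make $x_p$ match the values of $U$ at $t_i$ and $t_j$ by adding multiples of a bump function supported within $t_*/2$ of these times. This costs at most $C(e_i+e_j)$, so surgery gives
\[
\sum_{i\le k<j}A_k\le C(e_i+e_j).
\]
Next, follow $U|_{(t_i,t_j]}$ by one window of $x_p$, corrected in the same way so that it leads from $U_{t_j}$ to $U_{t_i}$. Repeat this loop periodically and average over shifts. Then $(\mathrm O_\delta)$ gives $\sum A_k^0\ge\delta\sum D_k-C(e_i+e_j)$. With \eqref{AA},
\begin{equation}\label{run}
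\sum_{i\le k<j}D_k\le C_2\eta^2(j-i)+C_2(e_i+e_j).
\end{equation}

Call a window \emph{good} if $D_k\le2C_2\eta^2$, and let $\mathcal B$ be the shift-invariant event that no window is good. Replacing $U$ by $x_p$ on $\mathcal B$ shows that $\E[\one_{\mathcal B}A_0]\le0$. Apply $(\mathrm O_\delta)$ conditionally on $p$ and $\mathcal B$, and use \eqref{AA}. This gives $\E[\one_{\mathcal B}D_0]\le C_2\eta^2\Pb(\mathcal B)$, so $\Pb(\mathcal B)=0$. By Poincar\'e recurrence, good windows occur a.s.\ infinitely often in both directions.

At the ends of a good window, $e_k\le C\eta$ by Lemma \ref{lem:one}. On a maximal run of windows that are not good, \eqref{run} thus gives $\sum D_k\le\frac12\sum D_k+C\eta$. Hence a.s.\ $D_k\le C\eta$ for all $k$. By Lemma \ref{lem:one}, $I_k$ contains exactly one spike $\sigma_k$, and $|\sigma_k-k\tau|\le C\eta$.

\medskip\noindent\emph{Step 2: the path between spikes.}
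Smooth downward perturbations supported between spikes are admissible. Surgery with a countable dense family of them gives $u'\ge au+\beta(U-m)$ in distributions on $(\sigma_0,\sigma_1)$. The right side is bounded in $L^2$, and $v=c^2u+\ell+S-aU$. So $v_t\ge v_s-C\sqrt{t-s}$ for a.e.\ $s<t$ in this interval.

Let $t\in(\tau-t_*,\sigma_1)$. Since $D_k\le C\eta$, we have $|\dot y_s|\le C\eta^{1/4}$ on a set of positive measure in $(t-2\sqrt\eta,t-\sqrt\eta)\subset(\tau-2t_*,\tau)$. Hence $v_t\ge\delta/2-C\eta^{1/4}>0$ a.e., and $U<1$ on $(\tau-t_*,\sigma_1)$. On $(\sigma_0,\tau-t_*]$ we have $U<1$ by \eqref{trans} and Lemma \ref{lem:one}. Upward perturbations are therefore admissible too, and between spikes
\begin{equation}\label{ELU}
u'=au+\beta(U-m),\qquad K'=2\beta v(U-m)+2uS'.
\end{equation}
It follows that $v$ is uniformly bounded and $\frac12$-H\"older between spikes. It is also $L^2$-close to $x_p'$. Writing $\sigma=\sigma_0$, we get $v_{\sigma+}=x_p'(0+)+o(1)$ and $v_{\sigma-}=x_p'(\tau-)+o(1)$. By \eqref{rankK} and \eqref{close},
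\begin{equation}\label{real}
\varrho:=\frac12+\frac{K_{\sigma-}-K_{\sigma+}}{2\beta}=r_p+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the identity inherited from the noise.}
At finite $q$, apply Lemma \ref{lem:energy} with $\chi\equiv1$, insert \eqref{env} and integrate by parts:
\[
\int\Big\{\xi'\big(\E K-\beta\E U^2+\beta\lambda M^2\big)+2\beta(1-\lambda)M(\xi m_\tau^w)'+2\xi\,\E[u]S'\Big\}dt=O(1/q).
\]
The integral is over one period, and $\xi$ is rescaled with the period. For fixed $w$ the pacemakers are uniformly Lipschitz and converge. So every term passes to the limit by Lemma \ref{lem:comp}. For the limit law, as an identity between measures,
\begin{equation}\label{cons}
d\big(\E K-\beta\E U^2+\beta\lambda M^2\big)+2\beta(1-\lambda)m_\tau^w\,dM=2\E[u]S'dt.
\end{equation}
Let $F$ be the distribution function of $\sigma$, and let a bar denote the average of left and right limits. On $I_0$,
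\[
dM=\E[v]dt-dF,\qquad d\,\E U^2=2\E[Uv]dt-dF,\qquad d(M^2)=2\bar M\,dM,
\]
and, by \eqref{ELU},
\[
d\,\E K=2\E[\beta v(U-m)+uS']dt+\beta\big(1-2\E[\varrho\mid\sigma=t]\big)dF.
\]
Substitute these into \eqref{cons}. The terms written with $dt$ cancel, which leaves $\E[\varrho\mid\sigma]=1-\bar m(\sigma)$. On $[-C\eta,C\eta]$ we have $M=1-F+o(1)$ and $m_\tau^w=1-H+o(1)$. With \eqref{real},
\begin{equation}\label{key}
\E[r_p\mid\sigma]=\lambda\bar F(\sigma)+(1-\lambda)H(\sigma)+o(1)\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 4: the volley does not split.}
The mean of $\bar F(\sigma)$ is $\alpha/2$ on a lower tail of $\sigma$ of probability $\alpha$, and $1-\alpha/2$ on an upper tail of probability $\alpha$. Also $\Pi=\E H(\sigma)-\frac12$. Taking expectations in \eqref{key} gives
\[
R(\tau)-\tfrac12=(1-\lambda)\Pi+o(1).
\]
Since $R(\tau_\pm)\ne\frac12$, the second alternative in \eqref{phase} is impossible for small $\eta$. Thus $\E H(\sigma)=\frac12$ and $R(\tau)=\frac12+o(1)$.

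For an event $\mathcal E$ of probability $\alpha\in(0,1)$, the bound on $\Gamma$ with $\chi(p)=\Pb(\mathcal E\mid p)$ gives
\begin{equation}\label{gap}
|\E[r_p\mid\mathcal E]-R|=(1-\alpha)\,|\E[r_p\mid\mathcal E]-\E[r_p\mid\mathcal E^c]|\le(1-\alpha)(\tfrac12-\delta).
\end{equation}
Let $\mathcal E$ be $\{\sigma<-w\}$ or $\{\sigma>w\}$. Then $\alpha\le\frac12$, because $\E H(\sigma)=\frac12$. If $\alpha>0$, \eqref{key} gives $\E[r_p\mid\mathcal E]\le\alpha/2+o(1)$ in the first case and $\E[r_p\mid\mathcal E]\ge1-\alpha/2-o(1)$ in the second. Either contradicts \eqref{gap} for small $\eta$. Hence $|\sigma|\le w$ a.s.

If $\lambda=1$, the same contradiction arises for every tail of probability $\alpha\in(0,\frac12]$. In that case $\sigma$ is deterministic, and $H(\sigma)=\frac12$ forces $\sigma=0$. We now fix $\eta$.

\medskip\noindent\emph{Step 5: removal of the pacemaker.}
We have $\Sigma=\E S_\tau(\cdot-\sigma)$ with $|\sigma|\le w$. So $\|\Sigma-S_\tau\|_{H^1}\to0$ uniformly as $w\to0$. On $(w,\tau-w)$ we have $m-m_\tau=\lambda\E y$. There, by \eqref{EL} and \eqref{ELU}, the difference $\tilde u=u-u_p$ satisfies
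\[
y'=-ay+c^2\tilde u+S-S_\tau,\qquad(\tilde uy)'=c^2\tilde u^2+\tilde u(S-S_\tau)+\beta y(y-\lambda\E y).
\]
At both ends of this interval, $y=O(w)$ and $\tilde u$ is bounded. Moreover $\E[y(y-\lambda\E y)]\ge0$. Integrating the second equation and taking expectations gives $\E\int\tilde u^2\le C(w+\|S-S_\tau\|_{L^2}^2)$. The first equation gives a bound of the same form for $\E\int y^2$. Hence $\Delta\to0$ uniformly as $w\to0$.

Fix $w$ so that $\Delta<\eta$ for every limit. Then $\lambda=1$, and $\sigma=0$ by Step 4.
\end{proof}

\begin{remark}\label{rem:gap}
As in \cite{BYW24}, add a gap junction $-a_0(U-m)$ to the drift and a term $\rho\theta(U-m)$ to the cost. For small $(a_0,\rho)$ the new Lagrangian is a positive definite quadratic form in $(u,U-m)$, close to the old one, so the proof of Lemma \ref{lem:fix} applies. Fix a large $q$ and let $(a_0,\rho)\to0$. The new paced equilibria accumulate only at old ones, all of which have $\Delta<\eta$. So they are periodic equilibria when $|a_0|+|\rho|$ is small enough, depending on $q$.
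\end{remark}

\section{The Synchronization Threshold}\label{sec:threshold}

In this section $a$ and $c$ are common to all neurons, and the currents $\ell$ have mean $\bar\ell$. Set
\[
z_\tau(t):=\int_0^te^{-a(t-s)}(\bar\ell+S_\tau(s))ds,\qquad Z(\tau):=\int_0^\tau e^{-a(\tau-t)}S_\tau'(t)dt.
\]
We assume that identical, uncontrolled, noiseless neurons with current $\bar\ell$ have a nondegenerate synchronous orbit.

\begin{assumption}\label{ass2}
The function $\tau\mapsto z_\tau(\tau)-1$ changes sign at an isolated zero $\tau_0>0$. The function $z:=z_{\tau_0}$ satisfies $z<1$ on $[0,\tau_0)$ and $z'(\tau_0)>0$. Finally, $Z(\tau_0)\ne0$.
\end{assumption}

In that uncontrolled network, a small lag of one neuron is multiplied in each cycle by $e^{-a\tau_0}z'(0)/z'(\tau_0)=1-Z(\tau_0)/z'(\tau_0)$. So synchrony is unstable when $Z(\tau_0)<0$.

\begin{remark}
Let $\bar\ell>a$ and $\kappa(t)=\kappa_0t^+e^{-t/t_s}$ with $t_s>0$. Assumption \ref{ass2} holds if $0<\kappa_0t_s^2<1$, and also for small $\kappa_0<0$. Indeed, $z_\tau(\tau)$ is analytic in $\tau$, with limits $\kappa_0t_s^2<1$ at $0$ and $\bar\ell/a>1$ at $\infty$. This provides $\tau_0$. We have $\bar\ell-a+S_{\tau_0}>0$; for $\kappa_0<0$ this uses that $\tau_0$ exceeds the uncoupled period. Hence $z'>0$ whenever $z=1$. Finally, $S_\tau/\kappa_0$ is strictly log-concave on $[0,\tau]$ with equal end values, so
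\[
Z(\tau)=a\int_0^\tau e^{-a(\tau-t)}(S_\tau(0)-S_\tau(t))dt
\]
has the sign of $-\kappa_0$. The excitatory case is the unstable one, as in \cite{VAE94}.
\end{remark}

We say that the game \emph{synchronizes at $\tau_0$} if the conclusion of Theorem \ref{thm:main}(ii) holds with $\tau_q\to\tau_0$.

\begin{theorem}\label{thm:threshold}
Let Assumptions \ref{ass} and \ref{ass2} hold, with common $a$ and $c$.
\begin{itemize}
\item[\rm(i)] For all large $\beta$, the game synchronizes at $\tau_0$. If the currents are not all equal, then for all small $\beta$ there is no synchronous period in $[\tau_0/2,2\tau_0]$.
\item[\rm(ii)] Let $\ell=\bar\ell+\varepsilon\zeta$, where $\zeta$ is bounded, centered and not identically zero, and let $\beta=b\varepsilon$. Define
\[
b_c:=\frac{4|Z(\tau_0)|\,\Gamma(\zeta)}{c^2(1+e^{-a\tau_0})},\qquad b_\infty:=\frac{4|Z(\tau_0)|\,\|\zeta\|_\infty}{c^2(1+e^{-a\tau_0})}.
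\]
Then $b_\infty\le b_c$, and the following hold for fixed $b>0$ and all small $\varepsilon>0$.
\begin{itemize}
\item[\rm(a)] If $b>b_c$, the game synchronizes at $\tau_0$.
\item[\rm(b)] If $b<b_c$, a neighborhood of $\tau_0$, independent of $\varepsilon$, contains no synchronous period.
\item[\rm(c)] If $b>b_\infty$, then for some $\delta>0$, $(\mathrm O_\delta)$ holds on an interval of periods around $\tau_0$.
\end{itemize}
\end{itemize}
\end{theorem}

If $\zeta=\pm1$ with equal probabilities, then $\Gamma(\zeta)=2$ and $b_c=2b_\infty$. For $b_\infty<b<b_c$ the noiseless game thus has a continuum of strict synchronous equilibria with periods near $\tau_0$, none of which is a limit of noisy equilibria of bounded energy.

\begin{proof}
\emph{The profile.} Put $\omega=\sqrt{a^2+c^2\beta}$ and
\[
g(t)=\frac a{\omega^2}\Big(1-\frac{\cosh\omega(t-\tau/2)}{\cosh(\omega\tau/2)}\Big),\qquad h=\frac{g'+ag-1}{c^2}.
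\]
Then $h'=ah+\beta g$. The system \eqref{EL}, with its boundary values, is solved by
\begin{align*}
x_p&=m_\tau+(\ell-\bar\ell)g,&m_\tau(t)&=z_\tau(t)+(1-z_\tau(\tau))\frac{\sinh at}{\sinh a\tau},\\
u_p&=u_*+(\ell-\bar\ell)h,&u_*(t)&=(1-z_\tau(\tau))\frac{ae^{at}}{c^2\sinh a\tau}.
\end{align*}
We have $0\le g\le a/\omega^2$ and $|g'|\le a/\omega$, so $h$ and $h'$ are bounded uniformly in $\beta$. Suppose that $\tau$ is near $\tau_0$ and $\max|\ell-\bar\ell|/\omega$ is small. Then $x_p$ is $C^1$-close to $z$. So it is the profile, and \eqref{trans} and \eqref{ends} hold with constants that depend only on $z$. By \eqref{rank},
\[
R(\tau)-\frac12=\frac{ae^{a\tau}(1-z_\tau(\tau))Z(\tau)}{\beta c^2\sinh a\tau},\qquad r_p-R=(\ell-\bar\ell)\Theta,\qquad\Theta:=\int_0^\tau\Big(gm_\tau'+\frac{hS_\tau'}\beta\Big)dt.
\]
Thus $R-\frac12$ changes sign at its isolated zero $\tau_0$, and $\Gamma(r)=|\Theta|\Gamma(\ell)$. By Theorem \ref{thm:main}, the game synchronizes at $\tau_0$ once we have $(\mathrm O_\delta)$ and $\Gamma(r)\le\frac12-\delta$ near $\tau_0$.

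\medskip\noindent\emph{The excess cost.} For a threshold path let $\vartheta=(\dot y+ay)/c$ and $W_k=\int_{I_k}(\vartheta^2+\beta y^2)dt$. Its excess cost over $x_p$ on $I_k$ is $W_k+2\Lambda_k$, where, by \eqref{EL},
\[
\Lambda_k:=\int_{I_k}\big(cu_p\vartheta+\beta(x_p-m_\tau)y\big)dt=\int_{I_k}(u_p\dot y+u_p'y)dt=B_{k+1}-B_k+\Psi_k.
\]
Here $B_k=(u_py)(t_k)$, and $-\Psi_k$ is the sum of the jumps of $u_py$ in $I_k$. With $u^-=u_p(\tau-)$ and $u^+=u_p(0+)$,
\begin{equation}\label{Psi}
\Psi_0=\int_{I_0\setminus\{0\}}u_p\,dN+u^-(U_{0-}-1)-u^+U_0.
\end{equation}
If $I_0$ contains exactly one spike $\sigma$, this equals the oriented integral
\begin{equation}\label{Psi1}
\Psi_0=\int_0^\sigma\big(u_p'+(u^+-u^-)v\big)dt.
\end{equation}
For a shift-invariant law, the mean excess cost is $\E[W_0+2\Psi_0]$. So $(\mathrm O_\delta)$ holds for some $\delta>0$ if $2|\E\Psi_0|\le\gamma\,\E W_0$ with a fixed $\gamma<1$.

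\medskip\noindent\emph{Proof of (i).} Let $\beta$ be large. Then $\Gamma(r)\le C/\beta$, and $W_0\ge(\|\dot y\|^2+\beta\|y\|^2)/C$, so that $\Upsilon\le CW_0/\sqrt\beta$. If $\Upsilon\le\Upsilon_0$, Lemma \ref{lem:one} and \eqref{Psi1} give
\[
|\Psi_0|\le C\big(|\sigma|+\sqrt{|\sigma|}\,\|\dot y\|\big)\le CW_0/\sqrt\beta.
\]
Otherwise $W_0\ge\sqrt\beta/C$. The quantities $N(I_0)$, $|U_0|$ and $|U_{0-}|$ are at most $C(1+\sqrt{W_0})$, so \eqref{Psi} gives $|\Psi_0|\le C\beta^{-1/4}W_0$. This proves the first claim.

Now let $\beta\le1$, and let $\tau\in[\tau_0/2,2\tau_0]$ be a synchronous period. The mean $m_\tau$ of the profile is bounded uniformly, and so is the uncontrolled path that starts at $0$ and fires on reaching $1$. Close long pieces of this path into loops and use $(\mathrm O_0)$. This gives $\int_0^\tau u_p^2dt\le C\beta$. On the other hand, $\int_0^\tau e^{-a(\tau-t)}(\ell+S_\tau+c^2u_p)dt=1$ for every $p$. Hence any two currents differ by at most $C\sqrt\beta$, which proves the second claim.

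\medskip\noindent\emph{Proof of (ii).} Weights $\chi$ of small mass, concentrated near an extreme value of $\zeta$, show that $\Gamma(\zeta)\ge\|\zeta\|_\infty$. As $(\beta,\tau)\to(0,\tau_0)$,
\[
h\to h_0(t):=-\frac{2e^{-a(\tau_0-t)}}{c^2(1+e^{-a\tau_0})},\qquad\beta\Theta\to\Theta_0:=-\frac{2Z(\tau_0)}{c^2(1+e^{-a\tau_0})}.
\]
Therefore $\Gamma(r)\to b_c/(2b)$. This gives (b) by Theorem \ref{thm:main}(i), and it reduces (a) to (c).

To prove (c), take $|\tau-\tau_0|\le\varepsilon$ with $|1-z_\tau(\tau)|\le\varepsilon^2$. From now on $o(1)$ refers to $\varepsilon\to0$. We have $u_p=\varepsilon\zeta h_0+o(\varepsilon)$ and $u_p'=au_p+o(\varepsilon)$.

Suppose first that $W_0\le\varepsilon^{9/8}$. Then $\Upsilon=o(1)$, and Lemma \ref{lem:one} gives a single spike with $|\sigma|\le(1+o(1))\|y\|^2=o(1)$. Note that $v=\ell+S_\tau-aU+c^2u_p+c\vartheta$. Between $0$ and $\sigma$, the difference $v-c\vartheta$ is therefore $z'(\tau_0)+o(1)$ if $\sigma>0$, and $z'(0)+o(1)$ if $\sigma<0$. Since $z'(0)=z'(\tau_0)+a$, in both cases the integrand of \eqref{Psi1} is
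\[
u^+z'(0)-u^-z'(\tau_0)+o(\varepsilon)+O(\varepsilon)|\vartheta|=-\varepsilon\zeta\Theta_0+o(\varepsilon)+O(\varepsilon)|\vartheta|.
\]
The equality uses $(h_0z')'=h_0S_{\tau_0}'$. As $b_\infty=2|\Theta_0|\|\zeta\|_\infty$ and $\varepsilon\|y\|\|\vartheta\|\le C\sqrt\varepsilon\,W_0$, we obtain
\begin{equation}\label{loc}
2|\Psi_k|\le(b_\infty/b+o(1))W_k\quad\text{whenever }W_k\le\varepsilon^{9/8}.
\end{equation}

Call a window \emph{costly} if $W_k>\varepsilon^{3/2}$. On such a window, $|\Lambda_k|\le C\varepsilon\sqrt{W_k}\le C\varepsilon^{1/4}W_k$. At the ends of any other window, $|B_k|\le C\varepsilon^{5/4}$ by Lemma \ref{lem:one}. Consider a maximal run of costly windows among $I_0,\dots,I_{j-1}$. If $\sum W_k\le\varepsilon^{9/8}$ on the run, then \eqref{loc} applies to each of its windows. Otherwise the terms $B_k$ telescope, and
\[
\Big|\sum\Psi_k\Big|\le\sum|\Lambda_k|+C\varepsilon^{5/4}\le C\varepsilon^{1/8}\sum W_k,
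\]
with $|B_0|$ or $|B_j|$ added if the run reaches an end of the range. Altogether,
\[
2\Big|\sum_{k=0}^{j-1}\Psi_k\Big|\le(b_\infty/b+o(1))\sum_{k=0}^{j-1}W_k+2|B_0|+2|B_j|.
\]
Take expectations, divide by $j$ and let $j\to\infty$. This gives $2|\E\Psi_0|\le(b_\infty/b+o(1))\E W_0$, and (c) follows.
\end{proof}

\section{Approximate Nash Equilibrium}\label{sec:nash}

Let $q<\infty$ and let $Q\in\A_q(\tau)$ be an equilibrium. Start the network from i.i.d.\ data $(p_i,U_0^i)$ with the time-zero marginal of $Q$. Neuron $i$ generates its velocity $v^i$ from its own past and private randomness, as under $Q$, and applies
\begin{equation}\label{strat}
\theta^{*,i}_t:=(v^i_t+a_iU^i_t-\ell_i-S^i_t)/c_i.
\end{equation}
It needs to observe only its own potential and its own synaptic current. Since \eqref{strat} cancels that current in \eqref{ndyn}, the neurons that follow this rule are independent copies of $Q$, whatever a deviating neuron does.

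\begin{theorem}\label{thm:nash}
Under Assumption \ref{ass}, the profile \eqref{strat} is a $Cn^{-1/2}$-Nash equilibrium for $n\ge2$. For the equilibria of Theorem \ref{thm:main}(ii), $C$ does not depend on $q$.
\end{theorem}

We first compare $Q$ with nonperiodic controls.

\begin{lemma}\label{lem:erg}
Let $q<\infty$ and let $Q$ be a best response to $e$. Let $p\sim\mu$, and let $U$ be any controlled path on $[0,\infty)$ with intensity $f_q(U_{t-})$. Then
\[
\hat J:=\limsup_{T\to\infty}\frac1T\E\int_0^TL_p(t,U_t,v_t)dt\ge\frac{J(Q;e)}\tau.
\]
\end{lemma}

\begin{proof}
Assume that $\hat J<\infty$, and extend $U$ by $U_0$ to negative times. Average the laws of its shifts by $k\tau$ over $\sqrt j\le k\le j$. On each bounded interval and for large $j$, these averages have bounded energy and satisfy the intensity condition. The tightness and the identification of the limit in Lemma \ref{lem:comp}(ii) use nothing else. Any limit is shift-invariant, so it lies in $\A_q(\tau)$. By lower semicontinuity its cost is at most $\tau\hat J$.
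\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
Let neuron $i$ use any control, and let $\bar U^{-i}$ be the mean of the other potentials. By independence and Lemma \ref{lem:comp}(i),
\[
\E|\bar U^{-i}_t-M(t)|^2+\E|S^i_t-\Sigma(t)|^2\le C/n+Ce^{-t/C}.
\]
Also $U^i-\bar U=(1-\frac1n)(U^i-\bar U^{-i})$. Let $\hat J$ be the average cost of $U^i$ in the environment $(M,\Sigma)$. The triangle inequality for the seminorm $(\limsup_T\frac1T\E\int_0^T|\cdot|^2dt)^{1/2}$ gives
\[
(1-\tfrac1n)\hat J^{1/2}-Cn^{-1/2}\le J_i^{1/2}\le\hat J^{1/2}+Cn^{-1/2}.
\]
By Lemma \ref{lem:erg}, $\hat J\ge J(Q;M,\Sigma)/\tau$, with equality under \eqref{strat}. This proves the claim. The constants depend on $Q$ only through bounds for its energy, $\tau$ and $1/\tau$.
\end{proof}

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
(i) For $s<t$, every path satisfies
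\[
|U_t|+\int_{(s,t]}U_{-}\,dN\le|U_s|+\int_s^t|v|.
\]
Average over $s$ in a unit interval preceding $I$. This bounds, in $L^2(\Omega)$, the supremum and the total variation of $U$ on $I$, the integral $\int_IU_-dN$, and the number of spikes from levels above $\frac12$. The other spikes have intensity at most one, so (i) follows. We also have, for $0<\gamma<1$,
\begin{equation}\label{lev}
\E\int_I(U_t^+)^{q_j+1}dt=\E\int_IU_-dN\le C,\qquad\E\int_I\one_{\{U_-\le\gamma\}}dN\le\gamma^{q_j}|I|.
\end{equation}

(ii) These bounds give tightness. By Skorokhod's theorem we may assume that $(p_j,U_j,X_j,N_j)\to(p,U,X,N)$ a.s., where $X_j=\int_0^\cdot v_j$. The energy bound shows that $X=\int_0^\cdot v$ and that $(U_j,v_j)\to(U,v)$ weakly in $L^2(\Omega\times I)$. This gives the lower semicontinuity of cost and energy. Shift invariance also passes to the limit.

The measure $N$ is integer valued. Between its atoms $U-X$ is constant and $U_j\to U$ locally uniformly. Just after an atom $\sigma$ we have $U_t=X_t-X_\sigma$. Among the spikes of $U_j$ that converge to $\sigma$, the first starts from a level tending to $U_{\sigma-}$, and any other from a level tending to $0$. The second bound in \eqref{lev}, with Fatou's lemma and $\gamma\to0$, shows that a.s.\ all atoms are simple and have $U_{\sigma-}>0$. So $U$ is a path.

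If $q_j\to\infty$, the same bound gives $U_{\sigma-}\ge1$, and the first bound in \eqref{lev} gives $U\le1$. So $U$ is a threshold path. If $q_j=q$, the intensity condition is equivalent to
\[
\E\Big[\Phi\int\phi(t)\big(N(dt)-f_q(U_t)dt\big)\Big]=0
\]
for all $s$, all $\phi\in C_c((s,\infty))$ and all bounded continuous functions $\Phi$ of $(p,U|_{(-\infty,s)})$. This identity passes to the limit, since (i) and \eqref{lev} give uniform integrability.

Uniform integrability also gives the convergence of $M_j$ and of the mean measures of $N_j$. The map $s\mapsto\kappa(\cdot-s)$ is continuous into $H^1(I)$ and decays exponentially. Hence $\Sigma_j\to\Sigma$ in $H^1(I)$.

(iii) It suffices to show that
\begin{equation}\label{limsup}
\limsup_jJ(Q_j;e_j)\le J(Q';e)\quad\text{for every }Q'\in\A_q(\tau).
\end{equation}
Indeed, $Q$ is then optimal and the costs converge. The pairs $(\theta_j,\sqrt\beta(U_j-m_j))$, restricted to any one period, then converge weakly in $L^2$ with converging norms. So they converge strongly, and so do $(U_j,v_j)$.

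A change of variables shows that $J(\tilde Q^{\tau_j};e_j)-J(\tilde Q;e)\to0$, uniformly over finite exponents and over laws $\tilde Q$ of period $\tau$ with bounded energy. This proves \eqref{limsup} for $q<\infty$. For $q=\infty$, it remains to find laws in $\A_{q_j}(\tau)$ whose cost in the environment $e$ is asymptotically at most $J(Q';e)$, up to an arbitrarily small error.

Call a threshold path on some $[0,k\tau]$ a \emph{loop} if it starts and ends at $0$. Let $V(p)$ be the infimum of the cost per period over loops. Take a sample of $Q'$ on $[\tau,(k-1)\tau]$ and join it affinely to $0$ at both ends. Letting $k\to\infty$ gives $\int Vd\mu\le J(Q';e)$. The cost of each loop is continuous in $p$, so a countable family of loops has the same infimum for all $p$. By monotone convergence, a Borel assignment of finitely many loops to the types comes arbitrarily close to $\int Vd\mu$.

It is therefore enough to imitate one loop $x$. Repeat it many times and append one period of rest at $0$; this changes its cost per period as little as we wish. For small $\gamma>0$, let the neuron follow $(1-\gamma)x$, with a pause of length $3\gamma$ inserted at each spike of $x$. During a pause it rises at unit speed until it fires, and then waits at $0$. The final rest absorbs the delays. If the neuron fires outside a pause, it stays at $0$ until the end. If it fails to fire in a pause, it returns to $0$ at constant speed within time $\tau/2$, or earlier by a spike, and stays there.

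These two failures have probability at most $C(1-\gamma)^{q_j}+C\exp(-\gamma(1+\gamma)^{q_j})$, and their cost is bounded. Without a failure, the path and its velocity tend to those of $x$ in $L^2$ as $\gamma\to0$. In all cases the neuron ends at $0$. Independent repetitions, shifted by a uniformly chosen multiple of $\tau$, thus define a law in $\A_{q_j}(\tau)$. Letting $j\to\infty$ and then $\gamma\to0$ proves \eqref{limsup}.
\end{proof}

\end{document}
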